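# Strong Convergence to Least-Residual Solutions of Monotone Inclusions in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a maximal monotone operator, possibly without zeros, on a smooth, locally uniformly convex, reflexive Banach space. If the duality mapping is piecewise continuous, and in particular if the norm is Fréchet differentiable, we construct a proximal-type algorithm which converges strongly to a point of least residual whenever one exists. It uses bounded parameters and tolerates errors which tend to zero. If the duality mapping is not piecewise continuous, then no deterministic method based on resolvents has this property, even with weak convergence. Both cases occur among smooth, uniformly convex renormings of Hilbert space. We also study the direction in which the usual hybrid algorithm diverges, and give an application to inconsistent splitting problems in Hilbert space.

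## 1. Introduction

Throughout this paper $X$ is a real reflexive Banach space with dual $X^*$, and both norms are written $\|\cdot\|$. We always assume that $X$ is *smooth* and *locally uniformly convex*. The latter means that $\|z_n\|\to\|z\|$ and $\|z_n+z\|\to2\|z\|$ imply $z_n\to z$. The duality mapping $J:X\to X^*$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. The letter $A$ stands for a maximal monotone operator from $X$ to $2^{X^*}$.

In Hilbert space the proximal point algorithm converges weakly to a zero of $A$ if there is one [25], but it need not converge strongly [10]. Solodov and Svaiter [26] obtained strong convergence by adding a projection onto two half-spaces. Kamimura and Takahashi [12] carried their method over to uniformly convex and uniformly smooth spaces:

$$
\begin{cases}
x_0\in X,\\
0=\xi_n+\lambda_n^{-1}(Jy_n-Jx_n),\quad \xi_n\in Ay_n,\\
H_n=\{z:\langle \xi_n,z-y_n\rangle\le0\},\\
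W_n=\{z:\langle Jx_n-Jx_0,z-x_n\rangle\ge0\},\\
x_{n+1}=\operatorname{proj}_{H_n\cap W_n}(x_0).
\end{cases}\tag{1.1}
$$

Here $\operatorname{proj}$ is the Bregman projection of Section 2.3. Versions with general Bregman distances appear in [6, 9, 22]. Reich and Sabach [22] also treat several operators, computational errors and operators without zeros. For (1.1), in the spaces just mentioned and with $\liminf\lambda_n>0$, they prove an alternative [22, Corollary 2]: either $\{x_n\}$ converges strongly to a zero, or there is no zero and $\|x_n\|\to\infty$.

In the second case the algorithm produces no point. Yet an inconsistent problem often has a best approximate solution, just as a linear system has a least squares solution. The closure of $\operatorname{ran}A$ has a unique element $v$ of least norm, which we call the *least residual*. The members of

$$S:=A^{-1}(v)$$

are the *least-residual solutions*. If $S\ne\emptyset$, we denote its element of least norm by $x^\dagger$. When $A$ has zeros, $S$ is the set of zeros. When $Ax=Lx-b$ with $L$ linear, $x^\dagger$ is the Moore–Penrose solution. We ask whether $x^\dagger$ can be computed from resolvents, without knowing $v$ or whether $S$ is empty.

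For nonexpansive mappings, the recovery of $v$ from the iterates goes back to Pazy [19]; see also [13, 18, 21]. Approximating $v$ does not by itself solve the problem. If $v\ne0$, then $v$ lies on the boundary of the closed range, so an arbitrarily small error in $v$ can make the shifted inclusion unsolvable.

Least-residual solutions of monotone equations are treated under the name of pseudo-solutions in [1, Chapter 5], by operator regularization. We make no claim to the idea of first estimating $v$ and then solving a shifted inclusion. For linear operators in Banach spaces see [14]. In Hilbert space, the "normal solutions" of [2] are a related notion for sums of operators. Weak convergence of the Douglas–Rachford shadow sequence to them is known for two convex sets [3] and, under further assumptions, for two convex functions [4].

The answer to our question depends on a topological property of $J$. Following the terminology associated with [11], we call $J$ *piecewise continuous* if there are closed sets

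$$F_1\subset F_2\subset\cdots,\qquad \bigcup_mF_m=X,\tag{1.2}$$

such that each restriction $J|_{F_m}$ is norm-to-norm continuous.

**Main Theorem.** *For a smooth, locally uniformly convex, reflexive space $X$, the following are equivalent.*

*(a) The duality mapping is piecewise continuous.*

*(b) There is a deterministic algorithm, using at most two evaluations of $(J+A)^{-1}$ per step, which converges strongly to $x^\dagger$ for every maximal monotone $A$ with $S\neq\emptyset$.*

*(c) Some deterministic method, in the sense of Section 4, converges weakly to a least-residual solution of $\partial g$ for every Lipschitz convex function $g$ for which such a solution exists.*

Condition (a) holds, with $F_m=X$, when the norm is Fréchet differentiable. Every reflexive space has an equivalent norm which is both Fréchet differentiable and locally uniformly convex [7, Chapter VII], so $X$ need not be superreflexive. Note, however, that $v$ and $S$ depend on the norm when $v\ne0$. Unlike [22], we work with one operator and with the function $\frac12\|\cdot\|^2$, and our algorithm starts at the origin.

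Section 2 collects preliminary facts. The algorithm and its convergence theorem (Theorem 1) are in Section 3. Section 4 proves the converse (Theorem 2) and shows that (a) is neither automatic nor equivalent to Fréchet differentiability. Section 5 returns to (1.1) for zero free operators. The last two sections contain explicit forms of the algorithm and an application.

## 2. Preliminaries

**2.1. The duality mapping.** Under our assumptions $J$ is a homogeneous, strictly monotone bijection. It is norm-to-weak continuous, and it is norm-to-norm continuous exactly at the points where $\frac12\|\cdot\|^2$ is Fréchet differentiable [20, Chapter 2]. The Bregman distance

$$D(y,x):=\tfrac12\|y\|^2-\langle Jx,y\rangle+\tfrac12\|x\|^2$$

satisfies

$$\big|\|y\|-\|x\|\big|\le\sqrt{2D(y,x)}\le\|y\|+\|x\|\tag{2.1}$$

and

$$D(z,y)+D(y,x)-D(z,x)=\langle Jx-Jy,z-y\rangle.\tag{2.2}$$

We use local uniform convexity in the following form.

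**Proposition 1.** *Let $z_n,z\in X$, $\varphi_n\in X^*$ and $r=\|z\|$. If $\|z_n\|\to r$, $\|\varphi_n\|\to r$ and $\liminf\langle\varphi_n,z_n+z\rangle\ge2r^2$, then $z_n\to z$.*

**Proof.** This is clear if $r=0$. Otherwise the hypotheses give $\|z_n+z\|\to2r$. ∎

**2.2. Resolvents and the least residual.** By theorems of Rockafellar, $J+\lambda A$ is onto for every $\lambda>0$ [23], and $\overline{\operatorname{ran}A}$ is convex [24]. Since $X^*$ is reflexive and strictly convex, $v$ exists and is unique. The set $S$ is closed and convex. Put

$$d:=\|v\|,\qquad \bar p:=J^{-1}v.$$

As $J^{-1}$ is the derivative of $\frac12\|\cdot\|^2$ on $X^*$, the minimality of $v$ gives

$$\langle\xi,\bar p\rangle\ge d^2\qquad\text{for all }\xi\in\overline{\operatorname{ran}A}.\tag{2.3}$$

**Proposition 2.** *Fix $\zeta\in Az$ and put $\rho(x):=\sqrt{2D(z,x)}$. Suppose that $\xi\in Ay$, $\lambda>0$ and $\omega=\xi+\lambda^{-1}(Jy-Jx)$. Then, with $\kappa:=\lambda\|\zeta-\omega\|$,*

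$$\rho(y)\le\kappa+\big(\rho(x)^2+\kappa^2+4\kappa\|z\|\big)^{1/2}.$$

*In particular, $\|y\|\le\|x\|+C$ with a constant $C$, as long as $\lambda$ and $\omega$ range over bounded sets.*

**Proof.** By (2.2), monotonicity and (2.1),

$$D(z,y)-D(z,x)\le\lambda\langle\xi-\omega,z-y\rangle\le\lambda\langle\zeta-\omega,z-y\rangle\le\kappa\big(\rho(y)+2\|z\|\big).$$

Now multiply by 2 and complete the square. The last assertion follows from (2.1). ∎

**2.3. Projections onto polyhedra.** For a nonempty, closed and convex set $K$, let $\operatorname{proj}_K(x_0)$ be the unique minimizer of $D(\cdot,x_0)$ over $K$. Thus $\operatorname{proj}_K(0)$ is the point of least norm in $K$. The Lagrange multiplier rule for affine constraints, together with complementary slackness, reads as follows.

**Proposition 3.** *Let $h_1,\dots,h_k$ be continuous affine functions, let $K=\bigcap_i\{h_i\ge0\}$ be nonempty, and let $x=\operatorname{proj}_K(x_0)$. Then there are $\alpha_i\ge0$ such that*

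$$\langle Jx-Jx_0,z-x\rangle=\sum_i\alpha_ih_i(z)\qquad\text{for all }z\in X.$$

*In particular, the left-hand side is nonnegative on $K$.*

**2.4. Failure of piecewise continuity.** The next proposition is obtained by a classical exhaustion argument.

**Proposition 4.** *If $J$ is not piecewise continuous, then there is a nonempty set $Q$ of unit vectors with the following property. For each $e\in Q$ there are $\sigma>0$ and $e^j\in Q$ such that $e^j\to e$ and $\|Je^j-Je\|\ge\sigma$ for all $j$.*

**Proof.** Put $G_0=X$. Let $G_{\alpha+1}$ be the closure of the set of discontinuity points of $J|_{G_\alpha}$, and take intersections at limit ordinals. These closed sets decrease, so they eventually equal some set $G$.

Suppose that $G=\emptyset$. With $\operatorname{dist}(x,\emptyset)=\infty$, define

$$F_{\alpha,m}:=\{x\in G_\alpha:\operatorname{dist}(x,G_{\alpha+1})\ge1/m\}.$$

Each of these sets is closed, and the restriction of $J$ to it is continuous. For fixed $m$ they are at distance at least $1/m$ from each other. Hence $F_m:=\bigcup_\alpha F_{\alpha,m}$ is closed and $J|_{F_m}$ is continuous. Every point belongs to some $G_\alpha\setminus G_{\alpha+1}$, so (1.2) holds, contrary to our assumption.

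Therefore $G\ne\emptyset$, and the set $P$ of discontinuity points of $J|_G$ is dense in $G$. Given $x\in P$, there are $\varepsilon>0$ and $x^j\in G$ with $x^j\to x$ and $\|Jx^j-Jx\|>\varepsilon$. The set $\{z:\|Jz-Jx\|>\varepsilon\}$ is open, because $J$ is norm-to-weak continuous. So the points $x^j$ can be chosen in $P$. Finally, $0\notin P$, and by homogeneity $Q:=\{x/\|x\|:x\in P\}$ has the required property. ∎

## 3. A Strong Convergence Theorem for Least-Residual Solutions

Fix parameters satisfying

$$0<\inf_n\lambda_n\le\sup_n\lambda_n<\infty.\tag{3.1}$$

The algorithm runs two sequences side by side. The first is a proximal point sequence with errors $\eta_n\in X^*$:

$$u_0=0,\qquad \eta_n=\zeta_n+\lambda_n^{-1}(Ju_{n+1}-Ju_n),\quad\zeta_n\in Au_{n+1}.\tag{3.2}$$

With $t_n:=\sum_{k=0}^n\lambda_k$, we keep the running averages

$$v_n:=\frac1{t_n}\sum_{k=0}^n\lambda_k\zeta_k,\qquad a_n:=\frac1{t_n}\sum_{k=0}^n\lambda_k\|u_{k+1}\|,\qquad b_n:=-\frac1{t_n}\sum_{k=0}^n\lambda_k\langle\zeta_k,u_{k+1}\rangle.$$

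For a positive integer $m$, and with $F_m$ as in (1.2), put

$$\ell_n(m):=\max\Big\{0,\frac{b_n-m\|v_n\|}{a_n+m}\Big\},$$

$$P_n(m):=\{z\in F_m:\ \|z\|\ge\ell_n(m),\ \|z\|^2\le\langle v_n,z\rangle\}.$$

The bounded set $P_n(m)$ consists of the current candidates for $\bar p$. The second sequence, with errors $\theta_n\in X^*$, is generated by

$$
\begin{cases}
x_0=0,\quad m_0=1,\\
w_n\in J(P_n(m_n)),\quad \delta_n=\operatorname{diam}J(P_n(m_n)),\\
\theta_n=\xi_n-w_n+\lambda_n^{-1}(Jy_n-Jx_n),\quad\xi_n\in Ay_n,\\
H_n=\{z:\langle\xi_n-w_n,z-y_n\rangle\le\delta_n(m_n+\|y_n\|)\},\\
W_n=\{z:\langle Jx_n,z-x_n\rangle\ge0\},\\
x_{n+1}=\operatorname{proj}_{H_n\cap W_n}(0),\quad m_{n+1}=m_n.
\end{cases}\tag{3.3}
$$

**Restart rule.** If $P_n(m_n)$ is empty, or if $H_n\cap W_n$ has no point of norm at most $m_n$, we set $x_{n+1}=0$ and $m_{n+1}=m_n+1$ instead.

Choosing $w_n$ and computing $\delta_n$ require knowledge of the norm, but no further access to $A$. Section 6 gives closed formulas which can be used in Hilbert and $L^p$ spaces.

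**Theorem 1.** *Let $J$ be piecewise continuous, let $A$ be maximal monotone, and assume (3.1). Let $\eta_n\to0$ and $\theta_n\to0$ in norm. Then there are sequences satisfying (3.2), (3.3) and the restart rule, and all such sequences have the following properties.*

*(i) If $S\neq\emptyset$, then there are finitely many restarts, $x_n\to x^\dagger$ strongly, and $w_n\to v$ strongly.*

*(ii) If $S=\emptyset$, then $m_n\to\infty$.*

We need three lemmas. The first does not use piecewise continuity. Its part (i) is an accuracy certificate in the spirit of [16], and its part (ii) is an analogue of Pazy's theorem.

**Lemma 1.** *Assume (3.1), (3.2) and $\eta_n\to0$.*

*(i) If $\zeta\in Az$ and $\|z\|\le m$, then $\ell_n(m)\le\|\zeta\|$ for all $n$.*

*(ii) $\|v_n\|\to d$, and $u_{n+1}/t_n\to-\bar p$ strongly.*

*(iii) $\liminf_n\ell_n(m)\ge d$ for every $m$.*

**Proof.** (i) Averaging the inequalities $\langle\zeta_k-\zeta,u_{k+1}-z\rangle\ge0$ gives

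$$0\le-b_n+m\|v_n\|+\|\zeta\|(a_n+m).$$

(ii) Fix $\zeta\in Az$. Put $\kappa_n=\lambda_n\|\zeta-\eta_n\|$ and $M=\sup_n(\kappa_n^2+4\kappa_n\|z\|)$. Proposition 2 gives $\rho(u_{n+1})\le\kappa_n+(\rho(u_n)^2+M)^{1/2}$. Since $((s+c)^2+M)^{1/2}\le s+(c^2+M)^{1/2}$ for $s\ge0$, induction yields

$$\rho(u_{n+1})\le\sum_{k=0}^n\kappa_k+\big(\rho(0)^2+(n+1)M\big)^{1/2}.$$

By (3.1) and (2.1), $\limsup\|u_{n+1}\|/t_n\le\|\zeta\|$. As $\zeta\in\operatorname{ran}A$ was arbitrary, this upper limit is at most $d$.

Summing (3.2) shows that $v_n+Ju_{n+1}/t_n\to0$. Moreover, $v_n\in\overline{\operatorname{ran}A}$, so $\|v_n\|\ge d$. Hence $\|v_n\|$ and $\|u_{n+1}\|/t_n$ both tend to $d$. In view of (2.3), Proposition 1 applies with $z_n=-u_{n+1}/t_n$, $\varphi_n=Jz_n$ and $z=\bar p$.

(iii) We may assume that $d>0$. We have $\|u_{k+1}\|=(d+o(1))t_k$ and

$$\sum_{k=0}^n\lambda_kt_k=\frac12\Big(t_n^2+\sum_{k=0}^n\lambda_k^2\Big)=\Big(\frac12+o(1)\Big)t_n^2.$$

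Thus $a_n/t_n\to d/2$. Also,

$$
\begin{aligned}
-\lambda_k\langle\zeta_k,u_{k+1}\rangle&=\langle Ju_{k+1}-Ju_k,u_{k+1}\rangle-\lambda_k\langle\eta_k,u_{k+1}\rangle\\
&\ge\tfrac12\big(\|u_{k+1}\|^2-\|u_k\|^2\big)-\lambda_k\,o(t_k).
\end{aligned}
$$

Summation gives $\liminf b_n/t_n\ge d^2/2$, and (iii) follows. ∎

Call $m$ *admissible* if $S\ne\emptyset$, $\|x^\dagger\|\le m$ and $\bar p\in F_m$.

**Lemma 2.** *(i) If $m$ is admissible, then $\bar p\in P_n(m)$ for all $n$.*

*(ii) If $P_n(m)\ne\emptyset$ for all large $n$, then $\bar p\in F_m$ and $\sup\{\|Jz-v\|:z\in P_n(m)\}\to0$.*

**Proof.** Part (i) follows from Lemma 1(i), applied to $v\in Ax^\dagger$, and from (2.3).

For (ii), choose any points $z_n\in P_n(m)$. Then $\ell_n(m)\le\|z_n\|\le\|v_n\|$, so $\|z_n\|\to d$ by Lemma 1. By (2.3),

$$\langle v_n,z_n+\bar p\rangle\ge\|z_n\|^2+d^2.$$

Proposition 1 gives $z_n\to\bar p$. Since $F_m$ is closed and $J|_{F_m}$ is continuous, $\bar p\in F_m$ and $Jz_n\to v$. The choice of the $z_n$ was arbitrary, so the supremum tends to zero. ∎

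The last lemma takes the place of the usual appeal to uniform convexity and uniform smoothness.

**Lemma 3.** *Assume (3.1). Let $\{x_n\}$ and $\{y_n\}$ be bounded, let $\xi_n\in Ay_n$, and suppose that*

$$w_n\to w,\qquad\varepsilon_n\to0,\qquad \xi_n-w_n+\lambda_n^{-1}(Jy_n-Jx_n)\to0.$$

*Suppose that $x_{n+1}$ is the point of least norm in the set*

$$\{z:\langle\xi_n-w_n,z-y_n\rangle\le\varepsilon_n,\ \ \langle Jx_n,z-x_n\rangle\ge0\}.$$

*Then $\|x_n\|$ increases to a limit $r$, and $A^{-1}(w)$ contains a point of norm at most $r$.*

**Proof.** Put $\psi_n:=w_n-\xi_n$. This sequence is bounded, and

$$\lambda_n\psi_n-(Jy_n-Jx_n)\to0.\tag{3.4}$$

The second constraint gives $D(x_{n+1},x_n)\le\frac12(\|x_{n+1}\|^2-\|x_n\|^2)$. So $\|x_n\|$ increases to some $r$, and $D(x_{n+1},x_n)\to0$. By (2.2), (3.4) and the first constraint,

$$D(y_n,x_n)\le D(x_{n+1},x_n)+\langle Jx_n-Jy_n,x_{n+1}-y_n\rangle\le o(1).$$

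Using (2.1) and (3.4), we obtain

$$\|y_n\|\to r,\qquad\langle Jx_n,y_n\rangle\to r^2,\qquad\langle\psi_n,y_n\rangle\to0.\tag{3.5}$$

We next show that

$$0\in\overline{\operatorname{conv}}\{\psi_k:k\ge N\}\qquad\text{for every }N.\tag{3.6}$$

If $r=0$, then $\psi_n\to0$. Let $r>0$ and suppose that (3.6) fails. By separation, there is $h\in X$ with $\langle\psi_n,h\rangle\ge1$ for all large $n$. For large $n$ put

$$q_n:=Jx_n/\|x_n\|^2,\qquad c_n:=\langle\psi_n,y_n\rangle-\varepsilon_n.$$

Then $\{q_n\}$ is bounded, $c_n\to0$, and the two constraints read $\langle\psi_n,z\rangle\ge c_n$ and $\langle q_n,z\rangle\ge1$. Proposition 3 provides $\alpha_n,\beta_n\ge0$ such that

$$\langle q_{n+1},z\rangle-1=\alpha_n(\langle q_n,z\rangle-1)+\beta_n(\langle\psi_n,z\rangle-c_n)\qquad\text{for all }z.$$

Taking $z=0$ gives $\alpha_n=1-\beta_nc_n$. Therefore

$$q_{n+1}-q_n=\beta_n(\psi_n-c_nq_n).\tag{3.7}$$

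It follows that $\langle q_{n+1}-q_n,h\rangle\ge\beta_n/2$ for large $n$, and hence $\sum\beta_n<\infty$. By (3.7), $\{q_n\}$ converges in norm. So $Jx_n\to Jx$ in norm for some $x$ with $\|x\|=r$.

Now (3.5) and Proposition 1, with $\varphi_n=Jx_n$, show that $y_n\to x$. Thus $Jy_n\to Jx$ weakly, and (3.4) shows that $\psi_n\to0$ weakly. This contradicts the choice of $h$ and proves (3.6).

For each $N\ge1$, choose finitely many convex weights $\gamma_{N,k}$, $k\ge N$, with $\|\sum_k\gamma_{N,k}\psi_k\|\le1/N$. Let $y$ be a weak subsequential limit of $\sum_k\gamma_{N,k}y_k$. Then $\|y\|\le r$. For fixed $\zeta\in Az$, monotonicity and (3.5) give

$$0\le\langle\zeta-\xi_k,z-y_k\rangle=\langle\zeta-w,z-y_k\rangle+\langle\psi_k,z\rangle+o(1).$$

Averaging and passing to the limit, we get $\langle\zeta-w,z-y\rangle\ge0$. By maximality, $w\in Ay$. ∎

**Proof of Theorem 1.** The resolvent equations are solvable because $J+\lambda_nA$ is onto. The restart rule covers every case in which $w_n$ or the projection is undefined. So the sequences exist. The counter $m_n$ increases in steps of one, and $x_n=0$ whenever the counter takes a value for the first time.

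*Claim 1: If the counter reaches an admissible value $m$ at time $n_0$, then it keeps this value, and $x^\dagger\in W_n$ for all $n\ge n_0$.*

We have $W_{n_0}=X$. Suppose that $m_n=m$ and $x^\dagger\in W_n$. By Lemma 2(i), $P_n(m)$ is nonempty and $\|w_n-v\|\le\delta_n$. Since $v\in Ax^\dagger$, monotonicity gives

$$\langle\xi_n-w_n,x^\dagger-y_n\rangle\le\langle v-w_n,x^\dagger-y_n\rangle\le\delta_n(m+\|y_n\|).$$

Thus $x^\dagger\in H_n\cap W_n$. As $\|x^\dagger\|\le m$, there is no restart. Proposition 3 shows that $x^\dagger\in W_{n+1}$, which completes the induction.

*Claim 2: If the counter is eventually equal to $m$, then $m$ is admissible, $w_n\to v$ and $x_n\to x^\dagger$.*

By Lemma 2(ii), $\bar p\in F_m$, $w_n\to v$ and $\delta_n\to0$. We have $\|x_n\|\le m$, so $\{y_n\}$ is bounded by Proposition 2. We may therefore apply Lemma 3 after the last restart, with $w=v$ and $\varepsilon_n=\delta_n(m+\|y_n\|)$. It shows that $S\ne\emptyset$ and

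$$\|x^\dagger\|\le r:=\lim_n\|x_n\|\le m.$$

Hence $m$ is admissible. By Claim 1, for all large $n$,

$$\|x_n\|^2\le\langle Jx_n,x^\dagger\rangle\le\|x_n\|\,\|x^\dagger\|.$$

So $r=\|x^\dagger\|$, and Proposition 1 with $\varphi_n=Jx_n$ gives $x_n\to x^\dagger$.

We can now conclude. If $S\ne\emptyset$, then all large $m$ are admissible. The counter is bounded by Claim 1, and Claim 2 gives (i). If $S=\emptyset$, then no $m$ is admissible, and Claim 2 gives (ii). ∎

## 4. The Necessity of Piecewise Continuity

A *query* is a strictly monotone mapping $T:X\to X^*$ such that the inclusion $-Ty\in Ay$ is solvable for every maximal monotone $A$. The solution $y$ is unique, and it is the *answer* to the query. For example, $Ty=\lambda^{-1}(J(y-a)-\varphi)$ is a query for all $\lambda>0$, $a\in X$ and $\varphi\in X^*$.

At step $n$, a *deterministic method* asks finitely many queries and then outputs a point $x_n$. Each query and each output may be an arbitrary function of the preceding answers. When $A=\partial g$, the method may also ask for finitely many values of $g$ at each step. There is no restriction on memory or computation.

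**Theorem 2.** *Suppose that $J$ is not piecewise continuous. Then for every deterministic method there is a Lipschitz convex function $g:X\to\mathbb R$ such that $\partial g$ has a least-residual solution, but the outputs do not converge weakly to any such solution.*

**Proof.** Suppose that some method succeeds for every such $g$. We use a resisting oracle (cf. [17]) to construct such a function on which the outputs are unbounded.

We begin with an observation. Let $\|e\|=1$ and $d>0$, and let $g$ be a Lipschitz function which is a supremum of affine functions whose slopes $\xi$ satisfy $\langle\xi,e\rangle\ge d$. Then $g(z-e)\le g(z)-d$ for all $z$. So every subgradient $\xi$ satisfies $\langle\xi,e\rangle\ge d$, and hence $\|\xi\|\ge d$. Consequently:

$(*)$ If $g-dJe$ attains its minimum, then $dJe$ is the least residual of $\partial g$, and the least-residual solutions are the minimizers of $g-dJe$.

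We record each answer as a triple $(y,\xi,\gamma)$ with $\gamma=g(y)$ and $\xi\in\partial g(y)$. For a query $T$ we take $\xi=-Ty$, and for a function value we take any subgradient. A convex function *fits* a set $E$ of triples if it has these values and subgradients. A function which fits the triples recorded up to step $n$ produces the same run up to that step. Put

$$L_E(z):=\sup\{\gamma+\langle\xi,z-y\rangle:(y,\xi,\gamma)\in E\},\qquad L_\emptyset:=-\infty.$$

Let $Q$ be given by Proposition 4. We construct increasing finite sets $E_k$, each fitted by a 3-Lipschitz convex function, together with $e_k\in Q$, $d_k\in(1,2]$ and $b_k\in X$. They will satisfy

$$\langle\xi,e_k\rangle>d_k,\qquad \gamma+\langle\xi,b_k-y\rangle+d_k\langle Je_k,y'-b_k\rangle<\gamma'\tag{4.1}$$

for all $(y,\xi,\gamma),(y',\xi',\gamma')\in E_k$. Start with $E_0=\emptyset$, any $e_0\in Q$, $d_0=2$ and $b_0=0$.

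Suppose that stage $k$ has been reached. Write $E,e,d,b$ for its data, put $v=dJe$, and let $\sigma$ be associated with $e$ by Proposition 4.

*Step 1: We force an output of norm greater than $k$.*

By (4.1), there is a real number $\mu$ with

$$L_E(b)-\langle v,b\rangle\le\mu<\gamma'-\langle v,y'\rangle\qquad\text{for all }(y',\xi',\gamma')\in E.$$

Put $M=\|b\|+k+1$ and

$$g_k(z):=\max\Big\{L_E(z),\ \mu+\langle v,z\rangle+\tau\big(\langle Je,z-b\rangle+M\big)^+\Big\}.$$

Here $\tau\in(0,1]$ is so small that $\tau M<2^{-k}\sigma$ and that the second term is less than $\gamma'$ at each recorded point $y'$. Then $g_k$ is 3-Lipschitz and fits $E$.

All the slopes defining $g_k$ satisfy $\langle\xi,e\rangle\ge d$. Moreover, $g_k-v\ge\mu$, with equality at $b-Me$. By $(*)$, least-residual solutions exist. Each of them satisfies $\langle Je,z-b\rangle\le-M$, and so has norm at least $k+1$.

On $g_k$ the method converges weakly to such a point. Hence $\|x_{n_k}\|>k$ for some $n_k$. Let $E_{k+1}$ consist of $E$ and the triples recorded in this run up to step $n_k$.

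*Step 2: We restore (4.1) by a small change of $e$, $d$ and $b$.*

For any two triples in $E_{k+1}$ we have

$$\gamma+\langle\xi,b-y\rangle\le g_k(b)=\mu+\langle v,b\rangle+\tau M,\qquad\gamma'\ge\mu+\langle v,y'\rangle.$$

Since $E_{k+1}$ is finite and $\tau M<2^{-k}\sigma$, we can choose $d_{k+1}\in(1,d)$ so close to $d$ that, for all these pairs,

$$\gamma+\langle\xi,b-y\rangle+d_{k+1}\langle Je,y'-b\rangle-\gamma'<2^{-k}\sigma.\tag{4.2}$$

Take $e^j\in Q$ with $e^j\to e$, and unit vectors $z^j$ with $\langle Je^j-Je,z^j\rangle\ge\sigma$. Passing to a subsequence, assume that $z^j\to z$ weakly, and put $h^j=z^j-z$. Then $\|h^j\|\le2$ and $h^j\to0$ weakly. Since $Je^j\to Je$ weakly, we also have $\liminf\langle Je^j,h^j\rangle\ge\sigma$.

Put $b^j=b+2^{-k}h^j$. By (4.2),

$$\limsup_j\Big(\gamma+\langle\xi,b^j-y\rangle+d_{k+1}\langle Je^j,y'-b^j\rangle-\gamma'\Big)<2^{-k}\sigma-d_{k+1}2^{-k}\sigma<0.$$

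In addition, $\langle\xi,e^j\rangle\to\langle\xi,e\rangle\ge d>d_{k+1}$. So for a large $j$, the choice $e_{k+1}=e^j$, $b_{k+1}=b^j$ satisfies (4.1) at stage $k+1$, and

$$\|e_{k+1}-e_k\|\le2^{-k},\qquad\|b_{k+1}-b_k\|\le2^{1-k}.$$

*Step 3: We pass to the limit.*

Now let $e$, $d$ and $b$ denote the limits of $e_k$, $d_k$ and $b_k$. Put $v=dJe$ and $E=\bigcup_kE_k$. Since $b_k\to b$ strongly and $Je_k\to Je$ weakly, (4.1) gives

$$\langle\xi,e\rangle\ge d,\qquad\gamma+\langle\xi,b-y\rangle-\langle v,b\rangle\le\gamma'-\langle v,y'\rangle$$

for all pairs of triples in $E$. Choose a real $\mu$ with $L_E(b)-\langle v,b\rangle\le\mu\le\gamma'-\langle v,y'\rangle$ for all triples in $E$, and define

$$g(z):=\max\{L_E(z),\ \mu+\langle v,z\rangle\}.$$

This function is finite, convex and 3-Lipschitz. Any two triples of $E$ lie in a common $E_k$, so $L_E(y')=\gamma'$ for each triple, and $g$ fits $E$. The point $b$ minimizes $g-v$, so it is a least-residual solution by $(*)$.

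The run on $g$ agrees with the run on $g_k$ up to step $n_k$. Hence $\|x_{n_k}\|>k$ for every $k$, and the outputs cannot converge weakly. This is a contradiction. ∎

**Proof of the Main Theorem.** Theorem 1, with $\lambda_n=1$, zero errors and a fixed rule for choosing $w_n$, shows that (a) implies (b). Clearly (b) implies (c), and Theorem 2 shows that (c) implies (a). ∎

**Example.** *The Hilbert space $H=\mathbb R\oplus\ell^2$ has two equivalent smooth, uniformly convex norms such that $J$ is piecewise continuous but not continuous for the first, and not piecewise continuous for the second.*

Let $K=\{u\in\ell^2:|u_j|\le1/j\text{ for all }j\ge1\}$ and

$$\Phi(s,u):=s^2+\phi(u),\qquad\phi(u):=\big(\|u\|^4+\operatorname{dist}(u,K)^2\big)^{1/2}.$$

The function $\phi$ is even, convex and continuous, and it is $C^1$ away from $0$. Its Gâteaux derivative at $0$ is zero, because $\operatorname{dist}(u,K/t)\to0$ as $t\downarrow0$. Hence $\{\Phi\le1\}$ is the unit ball of an equivalent smooth norm $|\cdot|$. On its unit sphere the derivative of this norm is $\Phi'(x)/\langle\Phi'(x),x\rangle$, which is continuous off the line $u=0$.

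Let $\mathbf e_j$ be the unit vectors of $\ell^2$ and put $u^j=j^{-1/2}\mathbf e_j$. By convexity,

$$\langle\phi'(u^j),\mathbf e_j\rangle\ge j^{1/2}\phi(u^j)\ge1-j^{-1/2}.$$

The points $((1-\phi(u^j))^{1/2},u^j)$ lie on the unit sphere and tend to $(1,0)$. So the derivative is discontinuous at $(1,0)$.

Define the first norm by $\|x\|_1^2=\|x\|_H^2+|x|^2$. It is smooth and uniformly convex. Its duality mapping is discontinuous at $(1,0)$, but has continuous restrictions to the sets $F_m=\{u=0\}\cup\{\|u\|\ge1/m\}$.

Next, choose orthogonal operators $U_k$ such that the points $U_k^{-1}(1,0)$ are dense in the unit sphere of $H$, and define

$$\|x\|_2^2=\|x\|_H^2+\sum_{k\ge1}2^{-k}|U_kx|^2.$$

This norm is again smooth and uniformly convex. A sum of two continuous convex functions is Fréchet differentiable at a point only if both are. Hence the duality mapping is discontinuous on a dense set. If it were piecewise continuous, Baire's theorem would make it continuous on a nonempty open set.

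## 5. Zero Free Operators and the Hybrid Algorithm

The divergent sequences in the alternative of [22] also carry information about $v$.

**Theorem 3.** *Assume (3.1) and $v\ne0$. Suppose that either $x_0=0$, or $X$ is uniformly convex and uniformly smooth. Then (1.1) is well defined, $\|x_n\|\to\infty$, and*

$$\frac{x_n}{\|x_n\|}\to-\frac{J^{-1}v}{\|v\|}\quad\text{strongly}.$$

**Proof.** If $H_0\cap\dots\cap H_n$ were empty, Farkas' lemma would give convex weights $\gamma_k$ with $\sum\gamma_k\xi_k=0$ and $\sum\gamma_k\langle\xi_k,y_k\rangle<0$. This is impossible, since then

$$2\sum_k\gamma_k\langle\xi_k,y_k\rangle=\sum_{j,k}\gamma_j\gamma_k\langle\xi_j-\xi_k,y_j-y_k\rangle\ge0.$$

Put $q_n=Jx_n-Jx_0$. By Proposition 3 and induction, each $x_n$ is defined and there are $\gamma_{n,k}\ge0$ with

$$\langle q_n,z-x_n\rangle=\sum_{k<n}\gamma_{n,k}\langle\xi_k,y_k-z\rangle\qquad\text{for all }z.\tag{5.1}$$

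Indeed, (5.1) implies $\bigcap_{k<n}H_k\subset W_n$, so $H_n\cap W_n\ne\emptyset$ and the induction continues.

Since $x_{n+1}\in W_n$, (2.2) shows that $D(x_n,x_0)$ is increasing. By (2.1), $\|x_k\|\le\|x_n\|+2\|x_0\|$ for $k\le n$. The sequence is unbounded: if $x_0=0$ this follows from Proposition 2 and Lemma 3, and otherwise from [22, Corollary 2]. Hence $\|x_n\|\to\infty$. Proposition 2 now gives $\max_{k<n}\|y_k\|\le\|x_n\|+O(1)$.

Put $s_n=\sum_k\gamma_{n,k}$ and fix $\zeta\in Az$. By (5.1) and monotonicity,

$$(1+o(1))\|x_n\|^2=\langle q_n,x_n-z\rangle\le s_n\|\zeta\|\big(\|x_n\|+O(1)\big).$$

Thus $\limsup\|x_n\|/s_n\le d$. Comparing linear parts in (5.1) gives $-q_n=\sum_k\gamma_{n,k}\xi_k$, so $\langle-q_n,\bar p\rangle\ge s_nd^2$ by (2.3). It follows that

$$\liminf_n\big\langle J(-x_n/\|x_n\|),\ \bar p/d\big\rangle\ge1.$$

Proposition 1 completes the proof. ∎

## 6. Consequences of the Strong Convergence Theorem

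In the classical spaces the sets $P_n(m)$ can be dispensed with.

**Corollary 1.** *Let $X$ be $L^p$ or $\ell^p$ with $1<p<\infty$ and $s=\max\{p,p/(p-1)\}$, or let $X$ be a Hilbert space and $s=2$. Replace the second line of (3.3) by*

$$w_n=v_n,\qquad\delta_n=2\Big(\big(\|v_n\|^s-\ell_n(m_n)^s\big)^+\Big)^{1/s},$$

*and omit the test $P_n(m_n)=\emptyset$. Then Theorem 1 remains true.*

**Proof.** Take $F_m=X$. We have $\|v\|\le\|v_n\|$ and $\|(v_n+v)/2\|\ge d$. Clarkson's inequalities [5] in $X^*$ therefore give

$$\|(v_n-v)/2\|^s\le\|v_n\|^s-d^s.$$

By Lemma 1, $\|w_n-v\|\le\delta_n$ whenever $m_n$ is admissible. The same lemma shows that $w_n\to v$, and that $\delta_n\to0$ if the counter is eventually constant. These are the only facts about $w_n$ and $\delta_n$ used in Claims 1 and 2. ∎

Now let $T$ be a firmly nonexpansive self-mapping of a Hilbert space $H$. Then $A=T^{-1}-I$ is maximal monotone and $T=(I+A)^{-1}$; see [8]. With $\lambda_n=1$ and no errors, the resolvent steps in Corollary 1 become

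$$u_{n+1}=Tu_n,\qquad v_n=-\frac{u_{n+1}}{n+1},\qquad y_n=T(x_n+v_n),\qquad\xi_n-w_n=x_n-y_n.\tag{6.1}$$

**Corollary 2.** *In this setting, if $\|z-Tz\|$ attains its minimum over $H$, then $x_n+v_n$ converges strongly to a minimizer. Otherwise $m_n\to\infty$.*

**Proof.** We have $\operatorname{ran}A=\operatorname{ran}(I-T)$, and $z-Tz=v$ if and only if $z-v\in S$. So the set of minimizers is $S+v$, and Corollary 1 applies. ∎

For maximal monotone operators $A_1,\dots,A_N$ on $H$, one may take $T=\frac1N\sum_i(I+A_i)^{-1}$. When common zeros exist, they are exactly the fixed points of $T$, and the algorithm finds the one of least norm. When they do not exist, the algorithm is still well defined and Corollary 2 describes its behavior.

## 7. An Application to Inconsistent Splitting Problems

Let $B$ and $C$ be maximal monotone operators on a Hilbert space, with resolvents $R_B=(I+B)^{-1}$ and $R_C=(I+C)^{-1}$. The Douglas–Rachford mapping

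$$T=I-R_B+R_C(2R_B-I)$$

is firmly nonexpansive [15]. Let $v$ be the element of least norm in $\overline{\operatorname{ran}(I-T)}$. The *normal problem* of Bauschke, Hare and Moursi [2] is to find $x$ such that

$$v\in Bx+C(x-v).\tag{7.1}$$

It coincides with $0\in Bx+Cx$ whenever the latter inclusion is solvable.

**Proposition 5.** *Apply the algorithm of Corollary 2 to this mapping $T$. If (7.1) has a solution, then $R_B(x_n+v_n)$ converges strongly to a solution of (7.1). Otherwise $m_n\to\infty$.*

**Proof.** Suppose that $z-Tz=v$ and put $x=R_Bz$. Then $R_C(2x-z)=x-v$. So $z-x\in Bx$ and $x-z+v\in C(x-v)$, and $x$ solves (7.1).

Conversely, let $v=\beta+\gamma$ with $\beta\in Bx$ and $\gamma\in C(x-v)$. Then $z=x+\beta$ satisfies $z-Tz=v$. The assertion now follows from Corollary 2 and the continuity of $R_B$. ∎

The operators $B$ and $C$ enter only through their separate resolvents. They need not be subdifferentials, and no constraint qualification is imposed. Proposition 5 concerns the iteration built on (6.1); it makes no assertion about the shadow sequence of the unmodified Douglas–Rachford algorithm.
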